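# Random Lengths Make RLHF Proportionally Fair: Nash Bargaining from $\tilde\Theta(d^2/\varepsilon^2)$ Anonymous Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2024) analyze Reinforcement Learning from Human Feedback (RLHF) with one annotator who compares randomly terminated trajectories. They ask whether preference feedback has a structural advantage over numerical feedback. We show that it has one when annotators disagree. We consider an arbitrary population with nonnegative rewards, in which each anonymous annotator answers a single comparison through an unknown link function. When the compared behaviors have long geometric lengths, the winner of the pooled preference game approximates the Nash bargaining solution, and the ordinary Bradley–Terry reward model converges, up to scale, to the gradient of Nash welfare. For $d$-dimensional linear rewards, we give a policy optimization algorithm that finds a $(1+\varepsilon)$-proportionally fair policy with $\tilde O(d^2/\varepsilon^2)$ comparisons. This is optimal up to logarithms among all yes-or-no questions. In contrast, unlimited comparisons of equal lengths, or unlimited noiseless ratings on personal scales, cannot guarantee a factor better than $d/4$.

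## 1 Introduction

RLHF trains an agent from human comparisons of its behavior (Christiano et al., 2017). Du et al. (2024) explain its low query cost by showing that one reward estimate can serve many steps of exploratory policy optimization. They close by asking for other reasons behind its success, such as a structural advantage of comparisons over numerical feedback.

Their analysis assumes that one reward function generates every label. In practice, labels are pooled from many people who disagree and whose identities are discarded. The theory for this case is largely negative. Fitting one Bradley–Terry model implements the Borda rule (Siththaranjan et al., 2024), and can violate Pareto optimality (Ge et al., 2024). With one comparison per person, every method can lose a large factor in average utility (Gölz et al., 2025), and measures of inequality can be unidentifiable (Ge et al., 2026).

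We show that a detail in the model of Du et al. changes this picture. To handle discounting, they stop each trajectory at a geometric time, and the annotator compares *undiscounted sums of nonnegative rewards*. A long geometric sum is nearly exponential. So an annotator who values two policies at $V$ and $V'$ prefers the first with probability close to $V/(V+V')$, whatever her link function or reward scale. Her vote reports her relative gain, and averaging such votes differentiates the *Nash welfare*, the population mean of $\log V$.

Turning this observation into a query-optimal algorithm takes more work. Relative gains are unbounded, each annotator supplies one bit, and fairness has to hold against all competing policies at once. We address these difficulties with a barrier built from optimal designs, together with a small set of *virtual annotators* whose number is controlled by an elliptical potential argument.

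Our contributions are as follows.

- For arbitrary rewards, we prove that approximate winners of the pooled preference game are approximately proportionally fair after slight mixing with a baseline, and conversely (Theorem 4.1).
- We prove that the misspecified Bradley–Terry estimator, fitted to pooled on-policy data, converges up to scale to the gradient of Nash welfare (Theorem 4.2).
- We determine the query complexity of proportional fairness to be $\tilde\Theta(d^2/\varepsilon^2)$, with one comparison per annotator. It does not depend on the size or diversity of the population (Theorems 5.2 and 5.3).
- We separate comparisons from ratings by a factor of order $d$, and show that the compared behaviors must be both long and of unequal length (Theorem 5.3).

Our algorithm is optimal in the number of comparisons only. The behaviors it shows have polynomial length, and we do not optimize that polynomial.

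## 2 Related Work

**Query-efficient RLHF.** Du et al. (2024) build on the policy cover method PC-PG (Agarwal et al., 2020). Wang et al. (2023) reduce RLHF to standard RL, with a query cost that is quadratic in the reward dimension and in the inverse slope of a known link. Ji et al. (2023) compare preferences with monotonically biased ratings. All three RLHF analyses assume a single reward function.

**Heterogeneous annotators.** Zhong et al. (2024) optimize Nash welfare when the party behind each label is observed. Ebadian et al. (2022) show that full rankings of $d$ alternatives permit a proportional fairness factor of $\Theta(\log d)$, and no better. The lower bound of Gölz et al. (2025) concerns average utility, which depends on each annotator's scale. Our objective does not.

The closest work is Ge et al. (2026), who study anonymous linear voters and assume that every query direction is available. They estimate the mean voter from one comparison per voter. They approach Nash welfare through higher moments, which need two comparisons or a graded response. Their obstruction to using one comparison involves antipodal voters, which nonnegative rewards exclude. For voters in a hemisphere, the population is known to be identifiable, at nonparametric rates (Gautier and Kitamura, 2013). We never estimate the population. To our knowledge, ours is the first polynomial query bound for proportional fairness with one comparison per annotator.

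**Borrowed ideas.** Coughlin and Nitzan (1981) showed that electoral competition maximizes Nash welfare *if* people vote with probabilities $V/(V+V')$. We derive this voting rule from random termination, using the exponential limit of geometric sums (Rényi, 1956). Uniformly random thresholds linearize binary responses in the special regressor method (Lewbel, 2000). Our algorithm adapts barrier methods for linear bandits (Abernethy et al., 2008), John ellipsoid barriers (Lee and Sidford, 2014), and the use of negative regret to cancel estimation error (Lee et al., 2020; Zimmert and Lattimore, 2022).

## 3 Formulation

We consider a discounted MDP with arbitrary state and action spaces, unknown transitions, an initial state $s_{\rm init}$ and a discount factor $\gamma\in[0,1)$. An *episode* starts at $s_{\rm init}$ and ends with probability $1-\gamma$ after each step. Policies include mixtures, whose component is redrawn in each episode.

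For a reward $r$ with values in $[0,1]$, the *return* of an episode is $(1-\gamma)\sum_h r(s_h,a_h)$. Its second moment is at most $2$. Its mean under $\pi$ is the normalized value $V_r(\pi)\in[0,1]$. A *run* is a finite list of episodes. Its length is the number of episodes, and its return is the sum of their returns.

In each query, the agent shows two runs to a fresh annotator, whose reward is drawn independently from an unknown population $\mathcal D$. The agent observes only $y\in\{\pm1\}$, where $y=1$ means that the first run is preferred.

**Assumption 3.1 (Responses).** Condition on the past, the annotator and the two runs. If her returns for the runs differ by $\Delta>0$, she chooses the worse run with probability at most $(2/\Delta)^4$.

The Bradley–Terry annotator of Du et al. errs with probability at most $e^{-\Delta/(1-\gamma)}$, and so satisfies this assumption. Noiseless annotators satisfy it too. Links may be unknown and may differ between annotators.

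### 3.1 Linear Function Approximation

A feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ is known. Let $x^\pi=(1-\gamma)\mathbb E_\pi[\sum_h\phi(s_h,a_h)]$, where the sum is over one episode. The set $\mathcal K=\{x^\pi\}$ is an unknown convex subset of the unit ball.

**Assumption 3.2 (Linear Rewards).** Each annotator has a nonnegative reward $\langle\mu,\phi\rangle$, where $\mu$ belongs to a known compact subset $U$ of the unit ball. Every $\mu\in U$ gives a nonnegative reward.

We then write $V_\mu(\pi)=\langle\mu,x^\pi\rangle$. Theorem 4.1 does not use this assumption.

### 3.2 Baseline Policy

**Assumption 3.3 (Baseline).** A known policy $\pi^{\rm base}$ has value at least $c>0$ for every annotator and, in the linear case, for every $\mu\in U$.

Our query bound depends on $c$ only logarithmically. For an accuracy $\varepsilon\in(0,1]$, we set $b=\varepsilon/8$ and $\pi^b=(1-b)\pi+b\pi^{\rm base}$.

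### 3.3 Proportional Fairness

The *proportional fairness factor* of a policy $\hat\pi$ (Kelly, 1997; Ebadian et al., 2022) is
$$\mathrm{PF}(\hat\pi)=\sup_\pi\ \mathbb E_{r\sim\mathcal D}\left[\frac{V_r(\pi)}{V_r(\hat\pi)}\right]\ge1 .$$
The agent seeks $\mathrm{PF}(\hat\pi)\le1+\varepsilon$. This has three immediate consequences.

- By Jensen's inequality, $\hat\pi$ maximizes the Nash welfare $\mathbb E\log V_r(\pi)$ to within $\varepsilon$. The exact maximizer is the Nash bargaining solution.
- For any group of mass $\alpha$, no policy multiplies the value of every member by more than $(1+\varepsilon)/\alpha$.
- With a single annotator, $\hat\pi$ is optimal within a factor $1+\varepsilon$.

## 4 Standard RLHF under Random Termination

We first study two existing methods without changing how they aggregate labels. A *geometric run* of $\pi$ consists of independent episodes of $\pi$, and stops with probability $1/m$ after each one.

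### 4.1 The Pooled Preference Game

Let $P_m(\pi,\pi')$ be the probability that a random annotator prefers a geometric run of $\pi$ to an independent geometric run of $\pi'$. Nash learning from human feedback (Munos et al., 2024) seeks a strategy that no policy beats in such a game.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.3 hold, and let $m\ge2$.*

*(i) An annotator with values $V,V'$ for $\pi,\pi'$ prefers the run of $\pi$ with a probability that differs from $V/(V+V')$ by at most $50/(\sqrt m\,(V+V'))$.*

*(ii) If $\mathrm{PF}(\hat\pi)\le1+\varepsilon$, then $P_m(\pi,\hat\pi)\le\frac12+\frac\varepsilon4+\frac{100}{c\sqrt m}$ for all $\pi$.*

*(iii) Let $\sqrt m\ge400/(b^6c^3)$. Suppose that a distribution $\nu$ over policies satisfies $\mathbb E_{\pi'\sim\nu}P_m(\pi,\pi')\le\frac12+\frac{b^3c}{8}$ for all $\pi$. Then its mixture policy $\bar\pi$ satisfies $\mathrm{PF}(\bar\pi^b)\le1+\varepsilon$.*

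**Remark.** Suppose that 60% of annotators value only one action and 40% value only another. Majority voting on single actions selects the first action always. Majority voting on long geometric runs selects the 60–40 mixture. The required length does not depend on the complexity of the rewards.

### 4.2 The Pooled Reward Model

We next study the maximum likelihood step of Du et al., with both behaviors drawn from the current policy. Consider a stream of feature vectors whose partial sums $Z_n$ satisfy
$$\frac{Z_n-nx}{\sqrt n}\Rightarrow\mathcal N(0,C),\qquad \mathbb E\|Z_n-nx\|^4=O(n^2).\tag{1}$$
An annotator assigns return $\langle\mu,Z_n\rangle$ to the first $n$ items. She compares two independent streams, stopped at independent geometric times $K,K'\ge1$ of mean $m$. Two cases are of interest.

- The items are episodes of $\pi$. Then $x=x^\pi$, and the annotator compares geometric runs.
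- The items are single steps of a stationary policy whose chain is finite and irreducible. Then $x$ is the stationary feature mean. With $m=1/(1-\gamma)$, the annotator compares exactly the randomly terminated trajectories of Du et al.

Let $\ell(t)=\log(1+e^{-t})$ and $z=Z_K-Z'_{K'}$. The population Bradley–Terry loss is $\mathcal L_m(\omega)=\mathbb E\,\ell(y\langle\omega,z\rangle)$.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 and Eq. (1) hold. Suppose that $C+xx^\top\succ0$, that $\langle\mu,x\rangle$ is bounded below by a positive constant, and that $\mu/\langle\mu,x\rangle$ is not almost surely constant. Put*
$$g=\mathbb E\left[\frac{\mu}{\langle\mu,x\rangle}\right]=\nabla_x\,\mathbb E\log\langle\mu,x\rangle,\qquad \sigma^2=\mathbb E\left\|\frac{\mu}{\langle\mu,x\rangle}-g\right\|_C^2,\qquad I_\ell=\int_0^\infty\ell(t)\,dt .$$
*Then $\mathcal L_m$ has a minimizer $\hat\mu_m$ for all large $m$, and*
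$$\sqrt m\,\hat\mu_m\ \longrightarrow\ \frac{2\sqrt{I_\ell}}{\sigma}\,g\qquad(m\to\infty).$$

**Remark.** In the episode case, $\mathrm{PF}(\pi)=\sup_{u\in\mathcal K}\langle g,u\rangle$ and $\langle g,x^\pi\rangle=1$. Hence *a policy is optimal for its own limiting reward model if and only if it is exactly proportionally fair*. Regression on unbiased numerical rewards would instead return $\mathbb E[\mu]$, which favors annotators with large scales.

Theorems 4.1 and 4.2 are proved in Appendix A.

## 5 Fair Policy Optimization with Optimal Query Complexity

We now give a finite-sample guarantee. The dynamics enter through a policy optimizer for known rewards.

**Assumption 5.1 (Policy Optimizer).** Given $\theta\in\mathbb R^d$, an accuracy $\xi$ and a failure probability, the optimizer returns a policy $\pi$ with $\langle\theta,x^\pi\rangle\ge\sup_{u\in\mathcal K}\langle\theta,u\rangle-\xi\|\theta\|/2$.

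In linear MDPs, PC-PG does this with polynomially many samples (Agarwal et al., 2020). The assumption covers all linear rewards, whereas the transfer error condition of Du et al. covers only the true reward plus bonuses.

We write $\mathtt{Opt}(\theta)$ for the returned policy together with a Monte Carlo estimate $\hat u$ satisfying $\|\hat u-x^\pi\|\le\xi/2$ and $\|\hat u\|\le1$. We estimate $\hat x^{\rm base}$ in the same way. Neither step uses human feedback.

### 5.1 Algorithm PF-RLHF

The algorithm maintains a compact set $\Theta$ of possible annotators. For $x$ with $\langle\theta,x\rangle>0$ on $\Theta$, let $p_\theta(x)=\theta/\langle\theta,x\rangle$ and
$$J(x)=\max_w\ \tfrac12\log\det\sum_\theta w_\theta\,p_\theta(x)p_\theta(x)^\top .\tag{2}$$
Here $w$ ranges over finitely supported nonnegative weights on $\Theta$ with total mass $d$. Let $H(x)$ be the maximizing matrix. All numerical parameters are set in Eq. (5) of Appendix B.

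> **Algorithm 1: PF-RLHF**
>
> 1. *Policy cover.* Set $\Sigma=\rho^2I$. Call $\mathtt{Opt}(\pm v)$ for each $v$ in an orthonormal eigenbasis of $\Sigma$. If some call returns $(\pi,\hat u)$ with $\langle v,\hat u\rangle^2>v^\top\Sigma v$, add that pair to the cover, add $\hat u\hat u^\top$ to $\Sigma$, and repeat the calls. Let $\{(\pi^j,\hat u^j)\}$ be the final cover.
> 2. Set $\Pi=I-\rho^2\Sigma^{-1}$. Pick $\theta_0\in\Pi U$ and set $\Theta=\Pi U\cup\{\theta_0+\kappa e_i:i\le d\}$. Set $G=0$, $M=I$ and $(\pi,x)=(\pi^{\rm base},\hat x^{\rm base})$.
> 3. Repeat the following round until $T$ comparisons have been made.
>    - (a) *Policy optimization.* Set $\hat\mu=G+H(x)x$ and $(\pi',u)=(1-b)\,\mathtt{Opt}(\hat\mu)+b\,(\pi^{\rm base},\hat x^{\rm base})$. If $\langle\hat\mu,u-x\rangle>1/T$, set $(\pi,x)\leftarrow(1-\eta)(\pi,x)+\eta(\pi',u)$ and repeat (a).
>    - (b) *Virtual annotator.* If $\|p\|_{M^{-1}}>1$ for some $p=p_\theta(x)$ with $\theta\in\Theta$, set $M\leftarrow M+pp^\top$ and $G\leftarrow G+p/2$.
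>    - (c) *Human annotator.* Otherwise, record $(\pi_t,x_t)=(\pi,x)$. Set $S=H(x)^{-1}+M^{-1}$. Draw $v\sim\mathcal N(0,S)$ and $W\sim\mathrm{Unif}[-L,L]$. Obtain $y=\mathtt{Compare}(v-Wx)$. Set $\hat g_t=LyS^{-1}v$ and $G\leftarrow G+\hat g_t/(2\beta)$.
> 4. Return $\pi^{\rm out}=\mathrm{Unif}(\pi_1,\dots,\pi_T)$.
>
> **Subroutine $\mathtt{Compare}(z)$.** For each $j$, let $\alpha_j=\langle\hat u^j,\Sigma^{-1}z\rangle$ and sample $\lfloor m|\alpha_j|\rfloor$ episodes of $\pi^j$. Put them in the first run if $\alpha_j>0$, and in the second run otherwise. Query one annotator.

**Human Feedback Collection.** With high probability, $\mathtt{Compare}(z)$ returns the sign of $\langle\Pi\mu,z\rangle$, and $\Pi\mu$ gives nearly the same values as $\mu$ to all policies. The term $Wx$ lengthens one of the runs by a uniformly random amount of the current behavior. It plays the role of the geometric lengths in Section 4, and makes $\hat g_t$ a nearly unbiased estimate of the gradient of Nash welfare.

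**Computation.** Solving Eq. (2) and performing the test in step (b) use no samples or queries. For finite $U$, they amount to a convex program and an enumeration. We do not claim polynomial running time for general $U$.

### 5.2 Theoretical Guarantee of Algorithm PF-RLHF

**Theorem 5.2.** *Let Assumptions 3.1–3.3 and 5.1 hold, and let $\Lambda=\log(64/(\varepsilon c))$. PF-RLHF makes*
$$T=O\!\left(\frac{d^2\Lambda^3}{\varepsilon^2}\log\frac{d\Lambda}{\varepsilon\delta}\right)$$
*comparisons, one per annotator. With probability at least $1-\delta$, it calls $\mathtt{Opt}$ polynomially many times and returns a policy with $\mathrm{PF}(\pi^{\rm out})\le1+\varepsilon$. The inverse accuracy $1/\xi$ and the expected length of each run are also polynomial. All polynomials are in $d$, $1/\varepsilon$, $1/c$ and $\log(1/\delta)$.*

*Proof Sketch.* Let $g_t$ be the gradient of Nash welfare at $\pi_t$. Since $1/V$ is convex in $V$, the factor $\mathrm{PF}(\pi^{\rm out})$ is at most $\sup_{u\in\mathcal K}\frac1T\sum_t\langle g_t,u\rangle$. Also $\langle g_t,x^{\pi_t}\rangle=1$. So it suffices to prove linear regret $\tilde O(d\sqrt T)$ against all $u$ simultaneously.

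Step (a) follows the leader with regularizer $J$. This regularizer has range $\tilde O(d)$, and $\|\hat g_t\|^2_{H(x_t)^{-1}}=\tilde O(d)$. This gives the desired regret for the estimates $\hat g_t$.

The remaining difficulty is the error $\sum_t\langle g_t-\hat g_t,u\rangle$, which is large when $u$ greatly benefits some possible annotator. We expand the error vector along the virtual annotators $p_i$. Each coefficient is at most $\beta=\tilde O(\sqrt T)$, and $\langle p_i,u\rangle\ge0$ for every $u$. The error is therefore at most $\beta\sum_i\langle p_i,u\rangle$ plus a smaller term, and step (b) cancels exactly this quantity. Each virtual annotator doubles $\det M$, so there are only $\tilde O(d)$ of them, and they cost $\tilde O(d\beta)$ regret. Appendix B gives the full proof. $\square$

### 5.3 Insight into the Advantage of Preference Feedback

We now show that the query bound is tight and that the type of feedback matters. In the *rating model*, each annotator sees one run, of any length, and reports the real number $\psi(R)\in[0,1]$. Here $R$ is her return and $\psi$ is her own unknown, strictly increasing scale.

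**Theorem 5.3.** *The following hold for every algorithm, on known one-state MDPs with $d\ge2$ actions and $c\ge d^{-2}$.*

*(a) Let $d$ be even and $\varepsilon\le1/32$. Suppose that the algorithm asks each of $T$ annotators one arbitrary yes-or-no question, and achieves $\mathrm{PF}\le1+\varepsilon$ with probability at least $7/8$ for every population. Then $T\ge2^{-15}d^2/\varepsilon^2$.*

*In the remaining cases, for any number of queries, some population forces the stated bound with probability at least $1/2$.*

*(b) In the rating model, $\mathrm{PF}\ge d/4$.*

*(c) If the two compared runs always have equal length, $\mathrm{PF}\ge d/4$.*

*(d) If compared runs have length at most $n$, then $\mathrm{PF}\ge d/(3(n+1)^2)$. For $d=2$, some population also forces $\mathrm{PF}\ge1+1/(16n)$.*

The proof is in Appendix C. Part (a) reduces to one-bit distribution estimation, whose rate is known (Acharya et al., 2022). We include its short proof.

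| Feedback from each annotator | Best guaranteed factor | Annotators |
|---|---|---|
| None (uniform policy) | at most $d$ | $0$ |
| One noiseless real rating | at least $d/4$ | unlimited |
| One comparison, equal lengths | at least $d/4$ | unlimited |
| One comparison, random lengths | $1+\varepsilon$ | $\tilde\Theta(d^2/\varepsilon^2)$ |

*Table 1: Proportional fairness with $d$ actions.*

A rating is expressed in the annotator's private unit. A comparison of unequal lengths uses a public one: it asks how much extra experience of the current policy a change is worth. This is the unit in which proportional fairness is defined.

## 6 Conclusion

Randomly terminated comparisons lead pooled RLHF to the Nash bargaining solution. A proportionally fair policy can be learned from $\tilde\Theta(d^2/\varepsilon^2)$ anonymous bits, while ratings and equal-length comparisons cannot find one. These results rely on nonnegative rewards that add over time, and Theorem 4.2 is asymptotic. The main open question is the optimal run length. Our lower bounds are of order $\sqrt d$ and $1/\varepsilon$, and our upper bound is a much larger polynomial.

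## Appendix A. Proofs for Standard RLHF under Random Termination

### A.1 Proof of Theorem 4.1

**(i)** Let $\lambda=-\log(1-1/m)\le2/m$. Realize the lengths as $\lceil E/\lambda\rceil$ and $\lceil E'/\lambda\rceil$, where $E,E'$ are independent standard exponentials. Then $\Gamma=E+E'$ is independent of the uniform variable $Y=E/\Gamma$, and $\mathbb E[1/\Gamma]=1$.

Let $D$ be the difference of the two returns, and put
$$D^*=\frac{EV-E'V'}{\lambda}=\frac{\Gamma(V+V')}{\lambda}\left(Y-\frac{V'}{V+V'}\right).$$
Then $\Pr[D^*>0]=V/(V+V')$.

Given $E$ and $E'$, the variable $D-D^*$ has mean in $[-1,1]$ and variance at most $2\Gamma/\lambda+4$. If $|D-D^*|\le|D^*|/2$, Assumption 3.1 shows that $y\ne\operatorname{sign}D^*$ with probability at most $(4/D^*)^2$. By Chebyshev's inequality,
$$\Pr[y\ne\operatorname{sign}D^*\mid E,E']\le\min\left\{1,\frac{8\Gamma/\lambda+36}{(D^*)^2}\right\}.$$
Integrate over $Y$ using $\int_{\mathbb R}\min\{1,h^2/t^2\}\,dt=4h$, and then over $\Gamma$. This gives
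$$\Pr[y\ne\operatorname{sign}D^*]\le\frac{4\,\mathbb E[\sqrt{8\lambda/\Gamma}+6\lambda/\Gamma]}{V+V'}\le\frac{4(4/\sqrt m+12/m)}{V+V'}\le\frac{50}{\sqrt m\,(V+V')} .$$

**(ii)** Let $t=V_r(\pi)/V_r(\hat\pi)$. By concavity, $\mathbb E[t/(1+t)]\le(1+\varepsilon)/(2+\varepsilon)\le\frac12+\frac\varepsilon4$. Comparing $\hat\pi$ with the baseline gives $\mathbb E[1/V_r(\hat\pi)]\le2/c$. Now apply (i).

**(iii)** Fix $\pi$. Let $s=b^2c$ and $t=V_r(\pi^b)/V_r(\bar\pi)\in(0,\infty]$. The challenger $(1-s)\bar\pi+s\pi^b$ has value at least $sbc$ for every annotator.

Apply (i) to this challenger and $\pi'\sim\nu$, and use the convexity of $V/(V+V')$ in $V'$. With $f(u)=u/(2+u)$, we obtain
$$\mathbb E f(s(t-1))\le\frac{b^3c}{4}+\frac{100}{\sqrt m\,sbc}\le\frac{bs}{2}.$$
The function $f$ is increasing, and $f(u)\ge(u-u^2)/2$ for $u\ge-1$. Let $\bar t=\min\{t,1/(bc)\}$, so that $(\bar t-1)^2\le1+\bar t/(bc)$. Then
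$$\mathbb E\bar t-1-s-b\,\mathbb E\bar t\le b,\qquad\text{so}\qquad \mathbb E\bar t\le\frac{1+2b}{1-b}.$$
The ratio $V_r(\pi)/V_r(\bar\pi^b)$ is at most both $t/(1-b)^2$ and $1/(bc)$. Hence it is at most $\bar t/(1-b)^2$. The claim follows from
$$\frac{1+2b}{(1-b)^3}\le1+8b\qquad(0\le b\le1/8),\tag{3}$$
which holds by convexity and a check at the two endpoints. $\square$

### A.2 Proof of Theorem 4.2

Write $p=\mu/\langle\mu,x\rangle$, which is bounded. Since $p-g\perp x$ and $C$ is positive definite on $x^\perp$, we have $\sigma>0$. Fix $\omega$ with $k=\langle\omega,x\rangle>0$. We claim that
$$\sqrt m\,\mathcal L_m(\omega/\sqrt m)\ \longrightarrow\ F(\omega):=\frac{I_\ell}{k}+\frac k4\left(\|\omega/k-g\|_C^2+\sigma^2\right).\tag{4}$$

**Conditioning on the difference in length.** Let $q=1-1/m$. The difference $K-K'$ equals $j$ with probability $q^{|j|}/(2m-1)$. It is independent of $\min\{K,K'\}$, which is geometric with continuation probability $q^2$.

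For $s\in\mathbb R$, let $j=\lfloor s\sqrt m\rfloor$, and let $f_m(s)$ be the expected loss of $\omega/\sqrt m$ given $K-K'=j$. Then
$$\sqrt m\,\mathcal L_m(\omega/\sqrt m)=\frac{m}{2m-1}\int_{\mathbb R}q^{|j|}f_m(s)\,ds .$$
Under this conditioning, put $\zeta_m=(z-jx)/\sqrt m$. Eq. (1) gives $\mathbb E\|\zeta_m\|^4=O(1+j^2/m^2)$. So $q^{|j|}\mathbb E\|\zeta_m\|^4$ is bounded uniformly in $s$ and $m$.

**Pointwise limit.** Fix $s\ne0$. Both $2K/m$ and $2K'/m$ converge jointly in law to the same standard exponential $E$. Hence $\zeta_m\Rightarrow\zeta=\sqrt E\,\mathcal N(0,C)$, which is independent of $\mu$ and has covariance $C$.

The annotator's return gap is $\sqrt m\,\langle\mu,x\rangle\,(j/\sqrt m+\langle p,\zeta_m\rangle)$. The last factor converges in law to $u=s+\langle p,\zeta\rangle$, which is almost surely nonzero. By Assumption 3.1, $y$ equals the sign of this factor with probability tending to one. The loss is $O(1+|s|+\|\zeta_m\|)$, so it is uniformly integrable. Therefore
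$$q^{|j|}f_m(s)\to\mathbb E\,\ell\big(k\operatorname{sign}(u)(u+e)\big),\qquad e=\langle\omega/k-p,\zeta\rangle .$$

**Domination.** The integrand is uniformly bounded for $|s|\le2$. Let $|s|>2$, and choose $\epsilon_0>0$ with $\epsilon_0\max\{\sup\|p\|,\|\omega\|/k\}\le1/4$.

Suppose that $\|\zeta_m\|\le\epsilon_0|s|$. Then $j/\sqrt m+\langle p,\zeta_m\rangle$ and $j/\sqrt m+\langle\omega/k,\zeta_m\rangle$ both have the sign of $s$, and their moduli lie in $[|s|/4,3|s|]$. The conditional expected loss is at most $e^{-k|s|/4}+O(|s|\cdot s^{-4})$.

Otherwise the loss is $O(\|\zeta_m\|)$, and this event contributes $O(\mathbb E\|\zeta_m\|^4/|s|^3)$. Thus $q^{|j|}f_m(s)=O(|s|^{-3})$ uniformly in $m$, and dominated convergence applies.

**The limiting loss is quadratic.** Integrate first over $s$, or equivalently over $u$. Since $\ell(-t)-\ell(t)=t$,
$$\int_{\mathbb R}\ell\big(k\operatorname{sign}(u)(u+e)\big)\,du=\frac1k\left(\int_{ke}^\infty\ell+\int_{-ke}^\infty\ell\right)=\frac{2I_\ell}{k}+\frac{ke^2}{2}.$$
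Also $\mathbb Ee^2=\|\omega/k-g\|_C^2+\sigma^2$. Together with $m/(2m-1)\to1/2$, this proves Eq. (4).

**Convergence of minimizers.** Since $\omega/k-g\perp x$, the function $F$ has the unique minimizer $\omega^*=2\sqrt{I_\ell}\,g/\sigma$ on the half-space $\{\langle\omega,x\rangle>0\}$.

Finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8). So, for any small ball centered at $\omega^*$ and all large $m$, the rescaled loss is smaller at the center than anywhere on the boundary. By convexity, its global minimizers exist and lie in that ball. $\square$

## Appendix B. Proofs for Algorithm PF-RLHF

Let $\kappa=bc/4$, so that $\Lambda=\log(2/\kappa)>4$. Let $T$ be the least positive integer with $T\ge19600\,d^2\Lambda^3\log(4T/\delta)/b^2$. Set
$$\begin{gathered}\iota=\log\frac{4T}{\delta},\qquad L=2\sqrt\Lambda,\qquad \beta=5L\sqrt{T\iota},\qquad \eta=\frac{\kappa^2}{32d^2T},\qquad \rho=\frac{\kappa b}{2\sqrt d},\\ B=\frac{5\sqrt{dT}}{\kappa\rho},\qquad \xi=\frac{\kappa}{8BT^2},\qquad m=\frac{32BT^4}{\kappa^2}.\end{gathered}\tag{5}$$
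We run the $k$-th call of $\mathtt{Opt}$ with failure probability $\delta/(4k^2)$, counting the baseline estimate as a call. Replacing failed answers by correct ones changes the execution with probability at most $\delta/2$. So we may assume that no call fails, and prove the theorem with failure probability $\delta/2$.

### B.1 Policy Cover

We use the standard elliptical potential count (cf. Abbasi-Yadkori et al., 2011).

**Lemma B.1.** *Let $0<a\le1$, $A_0=\lambda I$ and $A_i=A_{i-1}+v_iv_i^\top$. If $\|v_i\|^2\le\lambda/a^2$ and $\|v_i\|_{A_{i-1}^{-1}}>1$ for all $i\le n$, then $n\le6d\log(2/a)$.*

*Proof.* Each update at least doubles the determinant. With $t=n/d$, the AM–GM inequality gives $2^t\le1+t/a^2\le2^{1+t/2}/a^2$. So $t\le2\log_2(2/a^2)\le6\log(2/a)$. $\square$

Let $\mathcal K_b=\{x^{\pi^b}\}\subseteq\mathcal K$, and let $\mathcal X$ be the convex set of points in the unit ball within distance $\xi$ of $\mathcal K_b$. The pair $(\pi,x)$ in the algorithm always satisfies $x^\pi\in\mathcal K_b$, $\|x-x^\pi\|\le\xi$ and $x\in\mathcal X$.

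**Lemma B.2.** *The cover has at most $T$ elements. If $\mu\in U$, $u\in\mathcal K_b$ and $\|x-u\|\le\xi$, then*
$$|\langle\Pi\mu,x\rangle-\langle\mu,u\rangle|\le\tfrac b2\langle\mu,u\rangle .\tag{6}$$
*For $\theta\in\Theta$ and $x\in\mathcal X$, we have $2\kappa\le\langle\theta,x\rangle\le2$ and $\|p_\theta(x)\|\le1/\kappa$. The number $N$ of virtual annotators is at most $6d\Lambda$.*

*Proof.* An added vector satisfies $\|\hat u\|^2_{\Sigma^{-1}}\ge\langle v,\hat u\rangle^2/(v^\top\Sigma v)>1$. By Lemma B.1, the cover has at most $6d\log(2/\rho)\le T$ elements.

At termination, take a basis eigenvector $v$ with eigenvalue $\lambda\ge\rho^2$. Every $u\in\mathcal K$ satisfies $|\langle v,u\rangle|\le\sqrt\lambda+\xi\le2\sqrt\lambda$. Therefore $\|u-\Pi u\|=\rho^2\|\Sigma^{-1}u\|\le2\rho\sqrt d=\kappa b$.

Since $0\preceq\Pi\preceq I$, the left side of Eq. (6) is at most $\xi+\kappa b\le2\kappa b$. Since $\langle\mu,u\rangle\ge bc=4\kappa$, Eq. (6) follows. It also gives $\langle\theta,x\rangle\ge4\kappa-2\kappa b-\kappa\ge2\kappa$. The other bounds follow from $\|\theta\|\le2$ and Lemma B.1. $\square$

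### B.2 The Barrier

The set $\Theta$ is compact and spans $\mathbb R^d$. The theorem of Kiefer and Wolfowitz (1960) states that an optimal $w$ in Eq. (2) exists, and that $\|p_\theta(x)\|_{H(x)^{-1}}\le1$ for all $\theta\in\Theta$, with equality on the support of $w$. Define
$$D_J(u,x)=J(u)-J(x)+\langle H(x)x,u-x\rangle .$$

**Lemma B.3.** *Let $x,u\in\mathcal X$ and $H=H(x)$.*

*(i) $|J(u)-J(x)|\le d\Lambda$, $\ x^\top Hx=d$, $\ \|Hx\|\le d/\kappa$, $\ H\preceq(d/\kappa^2)I$, and $\operatorname{tr}H^{-1}\le16d/\kappa^2$.*

*(ii) If $\|h\|_{H^{-1}}\le1/2$, then $\langle h,u-x\rangle-D_J(u,x)\le\|h\|_{H^{-1}}^2$.*

*(iii) If $r:=d\|u-x\|/\kappa\le1/5$, then $D_J(u,x)\le4r^2$.*

*Proof.* Write $p_\theta=p_\theta(x)$ and $t_\theta=\langle p_\theta,u\rangle\in[\kappa,1/\kappa]$. Then $p_\theta(u)=p_\theta/t_\theta$ and $Hx=\sum w_\theta p_\theta$.

(i) The first four claims follow from these identities and Lemma B.2. Every $\theta\in\Theta$ has $\|\theta\|_{H^{-1}}\le2$. Applying this to $\theta_0$ and $\theta_0+\kappa e_i$ gives $\|e_i\|_{H^{-1}}\le4/\kappa$, which proves the last claim.

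(ii) We use a determinant inequality of Ball (1989), with its proof. On the support of $w$, the vectors $q_\theta=H^{-1/2}p_\theta$ have unit length, and $\sum w_\theta q_\theta q_\theta^\top=I$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\sum w_\theta t_\theta^{-2}q_\theta q_\theta^\top$. Using the weights $w$ at $u$, and then Jensen's inequality,
$$J(u)-J(x)\ge\frac12\sum_i\log\sum_\theta w_\theta\langle q_\theta,v_i\rangle^2t_\theta^{-2}\ge-\sum_\theta w_\theta\log t_\theta .$$
Hence $D_J(u,x)\ge\sum w_\theta(t_\theta-1-\log t_\theta)$.

Put $a_\theta=p_\theta^\top H^{-1}h$. Then $h=\sum w_\theta a_\theta p_\theta$, $\ |a_\theta|\le1/2$, and $\sum w_\theta a_\theta^2=\|h\|^2_{H^{-1}}$. For $|a|\le1/2$ and $t>0$,
$$a(t-1)-(t-1-\log t)\le-a-\log(1-a)\le a^2 .$$
Summing this with weights $w_\theta$ proves (ii).

(iii) Let $\Delta=u-x$, $s=\langle Hx,\Delta\rangle$ and $r_0=\|x\|_H\|\Delta\|_H$. By (i), $|s|\le r_0\le r$. The matrix $Q=H^{-1}+\Delta x^\top+x\Delta^\top$ is therefore positive definite, and $\det(HQ)=(1+s)^2-r_0^2\ge1+2s-r^2$.

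For every $\theta$, we have $p_\theta^\top Qp_\theta\le1+2\langle p_\theta,\Delta\rangle\le t_\theta^2$. So $\operatorname{tr}(QH(u))\le d$, and AM–GM gives $\det(QH(u))\le1$. Thus
$$J(u)-J(x)\le-\tfrac12\log(1+2s-r^2)\le-s+4r^2 ,$$
where we used $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. $\square$

Let $\Psi_G(x)=\langle G,x\rangle-J(x)$. By the definition of $D_J$,
$$\Psi_G(u)=\Psi_G(x)+\langle G+H(x)x,u-x\rangle-D_J(u,x).\tag{7}$$

**Lemma B.4 (Policy Optimization).** *If $\|G\|\le T\sqrt d/\kappa$, step (a) ends after at most $1+2T(2\|G\|+d\Lambda)/\eta$ calls. At that point, $\langle G+H(x)x,u-x\rangle\le2/T$ for all $u\in\mathcal X$.*

*Proof.* By Eq. (7) and Lemma B.3(iii), each update increases $\Psi_G$ by at least $\eta/T-16\eta^2d^2/\kappa^2=\eta/(2T)$. The range of $\Psi_G$ on $\mathcal X$ is at most $2\|G\|+d\Lambda$, which bounds the number of updates.

The point computed from $\mathtt{Opt}$ maximizes $\langle\hat\mu,\cdot\rangle$ over $\mathcal X$ up to $2\xi\|\hat\mu\|$. Since $\|\hat\mu\|\le2Td/\kappa$, this error is at most $1/T$. The stopping rule contributes the other $1/T$. $\square$

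### B.3 Human Feedback

Consider the $t$-th comparison, and condition on everything before $v$ and $W$ are drawn. Let $p=\Pi\mu/\langle\Pi\mu,x_t\rangle$, where $\mu$ is the fresh annotator. The *ideal answer* is $y^*=\operatorname{sign}(\langle p,v\rangle-W)$. Define $\bar g_t=\mathbb E[Ly^*S^{-1}v]$.

**Lemma B.5.** *We have $\bar g_t=\mathbb E_\mu[\chi_\mu\,p]$ for some numbers $\chi_\mu\in[1-b,1]$. Moreover, $\Pr[y\ne y^*]\le1/T$, and the expected total length of the two runs is at most $mB$.*

*Proof.* Averaged over $W$, the quantity $Ly^*$ equals $\langle p,v\rangle$ clipped to $[-L,L]$. Gaussian integration by parts gives the formula for $\bar g_t$, with $\chi_\mu=\Pr_v[|\langle p,v\rangle|\le L]$. Step (b) did not apply, so $p^\top Sp\le2$. Hence $1-\chi_\mu\le2e^{-L^2/4}=\kappa\le b$.

Let $z=v-Wx_t$. In $\mathtt{Compare}$, we have $\sum_j\alpha_j\hat u^j=\Pi z$ and $\|\alpha\|_2\le\|z\|_{\Sigma^{-1}}\le\|z\|/\rho$. By Lemma B.3(i), $\mathbb E\|z\|^2\le\operatorname{tr}S+L^2\le25d/\kappa^2$. The cover has at most $T$ elements, so $\mathbb E\|\alpha\|_1\le B$. This gives the bound on length.

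Let $D$ be the annotator's return difference. Rounding, feature estimation and sampling contribute the three terms in
$$\mathbb E\left|\frac Dm-\langle\Pi\mu,z\rangle\right|\le\frac Tm+\xi B+\sqrt{\frac{2B}{m}}\le\frac{\kappa}{2T^2}.$$
So this error exceeds $\kappa/T$ with probability at most $1/(2T)$.

Since $W$ is uniform and $\langle\Pi\mu,x_t\rangle\ge2\kappa$, the event $|\langle\Pi\mu,z\rangle|\le2\kappa/T$ has probability at most $1/(LT)\le1/(4T)$. Outside these two events, $D$ has sign $y^*$ and $|D|\ge m\kappa/T$. The annotator then errs with probability at most $(2T/(m\kappa))^4\le1/(4T)$. $\square$

Write $H_t,M_t,S_t$ for the matrices at the $t$-th comparison, and $p_1,\dots,p_N$ for the virtual annotators.

**Lemma B.6 (Uniform Estimation Error).** *With probability at least $1-\delta/2$, all of the following hold.*

*(i) $\|\hat g_t/(2\beta)\|^2_{H_t^{-1}}\le d/(20T)$ for all $t$.*

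*(ii) $\sum_t\langle\hat g_t,x_t\rangle\le T+\beta\sqrt d$.*

*(iii) $\sum_t\langle\bar g_t-\hat g_t,u\rangle\le\beta\sqrt d+\beta\sum_{i\le N}\langle p_i,u\rangle$ for all $u\in\mathcal X$.*

*Proof.* We have $\|\hat g_t\|^2_{H_t^{-1}}\le L^2v^\top S_t^{-1}v$. The last factor is chi-squared with $d$ degrees of freedom, and exceeds $5d\iota$ with probability at most $e^{-\iota}$. This gives (i).

Next, let $a_t$ be any predictable sequence with $\|a_t\|_{S_t^{-1}}\le1$. Then $Y_t=\langle a_t,\hat g_t\rangle=LyN_t$, where $N_t$ is conditionally centered Gaussian with variance at most $1$. Let $\mathbb E_t$ denote the conditional expectation. Symmetrization gives
$$\mathbb E_t\,e^{\lambda(Y_t-\mathbb E_tY_t)}\le\mathbb E_t\cosh(2\lambda Y_t)\le e^{2\lambda^2L^2}.$$
By Lemma B.5 and Cauchy–Schwarz, $|\mathbb E_tY_t-\langle a_t,\bar g_t\rangle|\le2L/\sqrt T$. So, with probability at least $1-2e^{-\iota}$,
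$$\Big|\sum_t\langle a_t,\hat g_t-\bar g_t\rangle\Big|\le2L\sqrt{2T\iota}+2L\sqrt T\le\beta .\tag{8}$$

Since $S_t^{-1}\preceq H_t$ and $S_t^{-1}\preceq M_t$, Eq. (8) applies to the following sequences:

- $a_t=x_t/\sqrt d$;
- $a_t=M_t^{-1}e_i$, for each $i\le d$;
- for each $i\le6d\Lambda$, the sequence equal to $M_t^{-1}p_i$ once $p_i$ has been added, and to $0$ before that.

The total failure probability is at most $(T+2(1+d+6d\Lambda))e^{-\iota}\le\delta/2$. The first sequence gives (ii), because $\langle\bar g_t,x_t\rangle\le1$.

For (iii), write $u^{(i)}$ for the coordinates of $u$, and expand
$$u=M_t^{-1}M_tu=\sum_{i\le d}u^{(i)}M_t^{-1}e_i+\sum_{p_i\text{ added before }t}\langle p_i,u\rangle\,M_t^{-1}p_i .$$
Take the inner product with $\bar g_t-\hat g_t$, sum over $t$, and apply Eq. (8) to each coefficient. The claim follows from $\|u\|_1\le\sqrt d$ and $\langle p_i,u\rangle\ge0$. $\square$

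### B.4 Proof of Theorem 5.2

Assume the event of Lemma B.6. There are $T+N\le2T$ rounds. Each adds to $G$ a vector $h$ with $\|h\|_{H(x)^{-1}}\le1/2$, and hence $\|h\|\le\sqrt d/(2\kappa)$. So Lemma B.4 applies in every round. Lemmas B.2, B.4 and B.5 then give the polynomial bounds.

Consider a round that reaches the point $x$ and adds $h$ to $G$. By Eq. (7) and Lemmas B.3(ii) and B.4, every $u\in\mathcal X$ satisfies
$$\Psi_{G+h}(u)\le\Psi_G(x)+\frac2T+\langle h,x\rangle+\|h\|^2_{H(x)^{-1}} .$$
In a virtual round, the last two terms sum to at most $3/4$.

Apply this inequality in each round with $u$ equal to the point of the next round, and in the last round with an arbitrary $u\in\mathcal X$. The sum telescopes. After multiplying by $2\beta$,
$$\sum_t\langle\hat g_t,u\rangle+\beta\sum_i\langle p_i,u\rangle\le\sum_t\langle\hat g_t,x_t\rangle+2\beta\left(d\Lambda+4+\frac{3N}4+\frac d{20}\right).$$
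Add Lemma B.6(iii). The terms $\beta\sum_i\langle p_i,u\rangle$ cancel. Lemma B.6(ii), the bound $N\le6d\Lambda$ and the choice of $T$ now give
$$\sum_t\langle\bar g_t,u\rangle\le T+14\beta d\Lambda\le(1+b)T\qquad\text{for all }u\in\mathcal X .\tag{9}$$

Fix any policy $\pi$ and take $u=x^{\pi^b}$. By Lemma B.5 and Eq. (6),
$$\langle\bar g_t,u\rangle\ge(1-b)\,\frac{1-b/2}{1+b/2}\;\mathbb E\frac{V_\mu(\pi^b)}{V_\mu(\pi_t)}\ge(1-b)^3\,\mathbb E\frac{V_\mu(\pi)}{V_\mu(\pi_t)} .$$
Finally, by the convexity of $1/V$ and Eqs. (9) and (3),
$$\mathbb E\frac{V_\mu(\pi)}{V_\mu(\pi^{\rm out})}\le\frac1T\sum_t\mathbb E\frac{V_\mu(\pi)}{V_\mu(\pi_t)}\le\frac{1+b}{(1-b)^3}\le1+\varepsilon .\qquad\square$$

## Appendix C. Proof of Theorem 5.3

Take one state, $\gamma=0$ and actions $1,\dots,d$ with features $e_1,\dots,e_d$. The baseline is uniform. A policy is a distribution $x$ on the actions, and a run is described by its vector of action counts. In each construction, $U$ is the set of all reward vectors that appear.

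**(a)** Let $\alpha=16\varepsilon\le1/2$. For $\sigma\in\{\pm1\}^{d/2}$, give the reward $e_i$ mass $p_i$, where $p_{2j-1}=(1+\alpha\sigma_j)/d$ and $p_{2j}=(1-\alpha\sigma_j)/d$.

If $\mathrm{PF}(x)\le1+\varepsilon$, then $x_i\ge p_i/(1+\varepsilon)$ for all $i$, so $\|x-p\|_1\le2\varepsilon$. Guess $\sigma_j$ by the sign of $x_{2j-1}-x_{2j}$. Each wrong guess contributes at least $2\alpha/d$ to $\|x-p\|_1$. So a successful output gets at most $1/8$ of the signs wrong, and the expected fraction of wrong signs is at most $1/4$.

Let $Q_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped. Averaged over $\sigma$ and $j$, we must have $\mathrm{TV}(Q_\sigma,Q_{\sigma^j})\ge1/2$. By Pinsker's inequality, the average of $\mathrm{KL}(Q_\sigma\|Q_{\sigma^j})$ is at least $1/2$.

Given the history, a question is specified by the probability $w_i$ that type $i$ answers yes. Let $\bar w$ be the mean of the $w_i$. Under every $\sigma$, the two answers have probabilities at least $\bar w/2$ and $(1-\bar w)/2$. Bounding KL by the chi-squared divergence, the divergences for one answer sum over $j$ to at most
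$$\frac{16\alpha^2}{d^2\,\bar w(1-\bar w)}\sum_j(w_{2j-1}-w_{2j})^2\le\frac{32\alpha^2}{d}.$$
Here we used $\sum_j(w_{2j-1}-w_{2j})^2\le2\sum_i(w_i-\bar w)^2\le2d\,\bar w(1-\bar w)$. Questions with $\bar w\in\{0,1\}$ contribute nothing. The chain rule gives $64\alpha^2T/d^2\ge1/2$, as claimed.

**A common step.** In (b), (c) and the first part of (d), we construct populations $\mathcal D_1,\dots,\mathcal D_d$ under which every allowed query has the same answer distribution. The law of the output $x$ then does not depend on the population. Fewer than $d/2$ coordinates of $x$ exceed $2/d$. So, for some $k$, we have $x_k\le2/d$ with probability at least $1/2$ under $\mathcal D_k$.

**(b)** In $\mathcal D_k$, the reward $e_k$ has mass $p_k=\frac12+\frac1{2d}$, and every other $e_j$ has mass $p_j=\frac1{2d}$. For $R\ge0$, define a distribution function on $[0,1]$ by
$$F_j(u;R)=u-\frac{u(1-u)\tanh R}{2dp_j}.$$
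An annotator of type $j$ has a personal parameter $s\sim\mathrm{Unif}(0,1)$ and uses the scale $\psi(R)=F_j^{-1}(s;R)$. This scale is strictly increasing in $R$.

The pooled rating of a run with counts $n_1,\dots,n_d$ has distribution function $u-\frac{u(1-u)}{2d}\sum_j\tanh n_j$. This does not depend on $k$. On the other hand, $\mathrm{PF}(x)\ge1/(2x_k)\ge d/4$ when $x_k\le2/d$.

**(c)** We use the cancellation between opposed groups that also appears in Zhong et al. (2024), Gölz et al. (2025) and Ge et al. (2026). In $\mathcal D_k$, half of the annotators have reward $e_k/\sqrt d$, and half have reward $(\mathbf 1-e_k)/\sqrt d$. All follow the Bradley–Terry model.

On runs of equal length, the two groups have opposite return gaps. Every pooled answer is therefore a fair coin. Again $\mathrm{PF}(x)\ge1/(2x_k)$.

**(d)** Each annotator scores the actions and ranks them by decreasing score. She gives reward $\frac12(2nd)^{1-i}$ to the action of rank $i$. She answers without noise and breaks ties with a fair coin. At most $2n$ actions have different counts in the two runs, and her highest-ranked action among them determines her answer.

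The Gauss–Radau quadrature rule with $n+1$ nodes is a probability measure $\nu$ on $[0,1]$ with $\nu(\{1\})=(n+1)^{-2}$. Its moments up to order $2n$ equal those of the uniform distribution. In $\mathcal D_k$, the score of action $k$ has law $\nu$, and all other scores are independent and uniform.

In a set of $s\le2n$ actions containing $k$, action $k$ ranks first with probability $\int u^{s-1}d\nu=1/s$. By symmetry, so does each of the others. The same holds for sets that do not contain $k$. So the answer distribution does not depend on $k$.

A fraction at least $(n+1)^{-2}$ of annotators rank $k$ first overall. When $x_k\le2/d$, this gives
$$\mathrm{PF}(x)\ge\frac{1}{(n+1)^2(x_k+1/d)}\ge\frac{d}{3(n+1)^2}.$$

For the last claim, let $d=2$. Take two equal noiseless groups with rewards $(1,1-a_1)/\sqrt2$ and $(1-a_2,1)/\sqrt2$, where $\{a_1,a_2\}=\{\frac1{2n},\frac1{8n}\}$. Everyone prefers the longer run. On equal lengths, each group prefers the run with more of its favorite action. So the two assignments of $(a_1,a_2)$ are indistinguishable.

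By symmetry, we may assume that $x_2\ge1/2$ with probability at least $1/2$. Take $a_1=1/(2n)$ and compare with action $1$. On this event,
$$\mathrm{PF}(x)\ge\frac12\Big(1+\frac{a_1}{2}\Big)+\frac12(1-a_2)=1+\frac1{16n}.\qquad\square$$
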